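# A Short Proof of the Complexity Classification for Fragments of Autoepistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoepistemic logic describes an agent whose premises may refer to its own beliefs. For every fixed finite set of Boolean connectives, Creignou, Meier, Thomas and Vollmer classified the complexity of deciding whether a finite set of premises has a stable expansion. We give a short proof of their theorem. One lemma covers all tractable fragments: there, each belief operator can be either erased or replaced, together with its argument, by 0. One construction gives both NP-hardness and $\Sigma_2^p$-hardness. The classifications of brave reasoning, cautious reasoning and counting follow in a few lines. The proof also shows that the three decision problems are $\oplus\mathrm L$-complete when the connectives and the constants generate exactly the linear functions, a case previously placed between $\oplus\mathrm L$ and P.

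## 1 Introduction

In a non-monotonic logic, new information can force a reasoner to withdraw a conclusion. Moore's autoepistemic logic [11] achieves this with an operator $L$, where $L\varphi$ is read as "$\varphi$ is believed". The belief sets that an agent may adopt on the basis of given premises are called *stable expansions*. One may ask whether an expansion exists, whether a formula lies in some or in every expansion, and how many expansions there are. Niemelä [12] and Gottlob [6] showed that the three decision problems are complete for the second level of the polynomial hierarchy.

Following Lewis's treatment of satisfiability [9], Creignou, Meier, Thomas and Vollmer [3] restricted the connectives to a fixed finite set $B$ (see also the journal version [4] and the survey [14]). They proved that expansion existence is $\Sigma_2^p$-complete, NP-complete, $\oplus\mathrm L$-hard and in P, or in logarithmic space, depending on what $B$ can express with the help of constants.

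The longest part of the proof in [3] concerns linear connectives. It removes compound formulae under $L$ by an induction, performs a Gaussian elimination, derives a second linear system, and matches the solutions of that system with the expansions. Unary and conjunctive connectives need a separate argument, and the NP and $\Sigma_2^p$ lower bounds are verified one after the other.

We reprove the classification by representing a belief set as a set of truth assignments. This gives two simplifications.

1. If the connectives are all linear or all conjunctive, then a change of beliefs can translate or empty the set of models of a formula, but cannot change its direction. So every consistent expansion is a coset of one subspace, which can be read off the premises. On such a coset, $L\varphi$ means either $\varphi$ or $0$, and the choice does not depend on the coset. This reduces all tractable cases to propositional satisfiability (Lemma 4.7), however the operators are nested.
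2. A premise $L\psi$ just discards the expansions that do not contain $\psi$ (Lemma 4.1). For the lower bounds it thus suffices to list the expansions of two very simple theories. The same fact disposes of brave reasoning.

The first point also gives a $\oplus\mathrm L$ upper bound in the linear case. This was left open in [3], and we know of no earlier proof.

Several ingredients are not ours. The semantics is Moore's [10], and its finite form is Niemelä's [12]; we prove both in Lemma 3.3. The theory in Lemma 4.5 is the monotone version, from [3], of Gottlob's reduction [6], and both papers use a premise $L\psi$ as a test. Simulating the constants by $t$ and $Lq$ is also taken from [3]. The elimination argument there already uses that the free variables of a linear theory do not depend on the beliefs, which is a precursor of our first point. Normal forms, balanced formulae and the encoding of linear systems are used much as in [1]. No result of [3] is assumed.

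Section 2 fixes notation and lists the standard facts we use, and Section 3 introduces the logic. Section 4 treats the decision problems and Section 5 the counting problem. Section 6 concludes.

## 2 Preliminaries

Formulae are given as bracketed strings. Completeness refers to logspace many-one reductions for decision problems and to parsimonious reductions for counting problems. The class $\oplus\mathrm L$ consists of the languages whose members are the inputs on which some nondeterministic logspace machine has an odd number of accepting paths. For a class $\mathcal C$, the functions in $\#{\cdot}\mathcal C$ count polynomially bounded witnesses of a relation in $\mathcal C$. We use the following facts.

- **(F1)** 3SAT is NP-complete. Deciding the truth of $\exists x\,\forall y\,\psi$, with $\psi$ in disjunctive normal form (DNF), is $\Sigma_2^p$-complete [16].
- **(F2)** Solvability of linear systems over $\mathbb F_2$ is $\oplus\mathrm L$-complete and lies in P. The class $\oplus\mathrm L$ is closed under $\mathrm{NC}^1$ Turing reductions, and in particular under Boolean operations [2] (see also [1, 8]).
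- **(F3)** #3SAT is #P-complete [15]. Counting the assignments $a$ with $\forall y\,\psi(a,y)$, for $\psi$ in DNF, is $\#{\cdot}\mathrm{coNP}$-complete [5]. Moreover $\#{\cdot}\mathrm P^{\mathrm{NP}}=\#{\cdot}\mathrm{coNP}$ [7].

Only (F1) and the first sentence of (F2), with closure under complement, are needed for the existence theorem as stated in [3].

For a set $B$ of Boolean functions, the *clone* $[B]$ is the set of functions definable by formulae over $B$. By Post [13], the clones that contain both constants are those in Table 1. Hence the theorems below cover every finite $B$.

| Name | Members | Base |
|---|---|---|
| $\mathsf{BF}$ | all Boolean functions | $\{\land,\neg\}$ |
| $\mathsf M$ | monotone functions | $\{\land,\lor,0,1\}$ |
| $\mathsf V$ | constants and disjunctions of variables | $\{\lor,0,1\}$ |
| $\mathsf L$ | linear functions $c\oplus x_{i_1}\oplus\dots\oplus x_{i_k}$ | $\{\oplus,1\}$ |
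| $\mathsf E$ | constants and conjunctions of variables | $\{\land,0,1\}$ |
| $\mathsf N$ | constants, variables and negated variables | $\{\neg,0,1\}$ |
| $\mathsf I$ | constants and variables | $\{\mathrm{id},0,1\}$ |

*Table 1. The clones containing 0 and 1.*

A *world* is a truth assignment to all propositions. The worlds form a vector space over $\mathbb F_2$. For a propositional formula or set of formulae $\Gamma$, we write $\mathrm{Mod}(\Gamma)$ for the set of worlds satisfying it, and $W\models\Gamma$ for $W\subseteq\mathrm{Mod}(\Gamma)$.

## 3 Autoepistemic Logic

Formulae are generated by $\varphi::=p\mid f(\varphi,\dots,\varphi)\mid L\varphi$, with $p$ a proposition and $f$ a Boolean function. A *$B$-formula* uses only functions from $B$. An *$L$-formula* is one of the form $L\varphi$. The consequence relation $\models$ regards $L$-formulae as atoms. Throughout, $\Sigma$ is a finite set of formulae, the *premises*.

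**Definition 3.1.** A set $\Delta$ of formulae is a *stable expansion* of $\Sigma$ if $\Delta$ is the set of consequences of
$$\Sigma\cup\{L\varphi\mid\varphi\in\Delta\}\cup\{\neg L\varphi\mid\varphi\notin\Delta\}.$$

As in [3], the inconsistent set of all formulae is allowed as an expansion. For a fixed finite $B$ we study the following problems.

> *Problem:* $\mathrm{EXP}(B)$
> *Input:* A finite set $\Sigma$ of $B$-formulae
> *Output:* Is there a stable expansion of $\Sigma$?

> *Problem:* $\mathrm{MEM_b}(B)$ (resp. $\mathrm{MEM_c}(B)$)
> *Input:* A finite set $\Sigma$ of $B$-formulae and a $B$-formula $\varphi$
> *Output:* Does some (resp. every) stable expansion of $\Sigma$ contain $\varphi$?

Let $b$ assign truth values to $L$-formulae. We write $\varphi^b$ for the propositional formula obtained by replacing each maximal $L$-subformula of $\varphi$ with its value, and likewise $\Sigma^b$.

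A set $W$ of worlds determines such a valuation $b_W$ by recursion: $b_W(L\varphi)=1$ iff $W\models\varphi^{b_W}$. In this case we say that $W$ *believes* $\varphi$. We abbreviate $\varphi^{b_W}$ to $\varphi^W$. The empty set believes everything, so $\Sigma^\emptyset$ is $\Sigma$ with all maximal $L$-subformulae replaced by 1.

**Definition 3.2.** A set $W$ of worlds is a *fixed point* of $\Sigma$ if $W=\mathrm{Mod}(\Sigma^W)$.

Let $S$ be a set of $L$-formulae that includes those occurring in $\Sigma$ and is closed under taking $L$-subformulae. A valuation $b\colon S\to\{0,1\}$ is *full* if, for all $L\varphi\in S$,
$$b(L\varphi)=1\iff\Sigma^b\models\varphi^b.$$
Unless stated otherwise, $S$ is the set of $L$-subformulae of $\Sigma$.

**Lemma 3.3** (cf. [10, 12]).

1. For each such $S$, the map $W\mapsto b_W|_S$ is a bijection from the fixed points of $\Sigma$ to the full valuations of $S$.
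2. The map $W\mapsto\{\varphi\mid W\text{ believes }\varphi\}$ is a bijection from the fixed points of $\Sigma$ to its stable expansions. The expansion is inconsistent iff $W=\emptyset$.

*Proof.* 1. If $W$ is a fixed point and $b=b_W|_S$, then $\mathrm{Mod}(\Sigma^b)=W$. So $b$ is full and determines $W$.

Conversely, let $b$ be full and put $W=\mathrm{Mod}(\Sigma^b)$. If $b$ and $b_W$ agree on the $L$-subformulae of $\varphi$, where $L\varphi\in S$, then $\varphi^b=\varphi^W$, so they also agree on $L\varphi$. By induction $b=b_W|_S$. Hence $\Sigma^W=\Sigma^b$, and $W$ is a fixed point.

2. Let $S$ consist of all $L$-formulae. Identify a set $\Delta$ with the valuation given by $b(L\varphi)=1$ iff $\varphi\in\Delta$. The formulae added to $\Sigma$ in Definition 3.1 fix all $L$-atoms according to $b$. So $\Delta$ is a stable expansion iff $b$ is full, and part 1 applies. Finally, $W$ believes $0$ iff $W=\emptyset$. ∎

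From now on we identify stable expansions with fixed points.

## 4 Complexity Results

By Lemma 3.3, $\mathrm{EXP}(B)\in\Sigma_2^p$ for every $B$: guess a valuation $b$ and check that it is full, using an NP oracle for the tests $\Sigma^b\models\varphi^b$. This is Niemelä's upper bound. Before turning to the individual fragments we collect three tools.

**Lemma 4.1.** The fixed points of $\Sigma\cup\{L\psi\}$ are the fixed points of $\Sigma$ that believe $\psi$.

*Proof.* If $W$ believes $\psi$, then $(L\psi)^W=1$ and the new premise has no effect. Otherwise $W\neq\emptyset$ and $(L\psi)^W=0$, so $W$ is not a fixed point of $\Sigma\cup\{L\psi\}$. ∎

The next lemma lets us choose convenient connectives in hardness proofs.

**Lemma 4.2.** Fix finite sets $B$ and $C\subseteq[B\cup\{0,1\}]$. Let $\Sigma$ be a set of $C$-formulae of logarithmic depth that has only consistent expansions. Then one can compute in logarithmic space a non-empty set $\Sigma'$ of $B$-formulae with the same number of expansions, all of them consistent.

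*Proof.* Replace each connective by a fixed $(B\cup\{0,1\})$-formula defining it. This preserves every $\varphi^W$ up to equivalence, and hence the fixed points. The depth grows by a constant factor, so the result has polynomial size and can be printed by a logspace traversal.

Next add a fresh proposition $t$ as a premise. This changes neither the full valuations nor the satisfiability of $\Sigma^\emptyset$. We still call the result $\Sigma$. With $q$ another fresh proposition, put
$$z=\begin{cases}g(t,\dots,t)&\text{if some }g\in B\text{ has }g(1,\dots,1)=0,\\ Lq&\text{otherwise.}\end{cases}$$
Let $\varphi'$ be $\varphi$ with $1$ replaced by $t$ and $0$ by $z$. We show that $\Sigma$ and $\Sigma'$ have the same fixed points.

Let $W$ be a fixed point of either set. Then $W\models t$. Moreover, $z^W$ is false in every world satisfying $t$. This is clear in the first case. In the second case $W\ne\emptyset$: for $\Sigma$ this is the hypothesis, and for $\Sigma'$ it holds because the all-ones world satisfies $(\Sigma')^\emptyset$. Since $q$ occurs in neither $\Sigma^W$ nor $(\Sigma')^W$, some world in $W$ falsifies $q$, and so $z^W=0$.

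By induction on $\varphi$, the formulae $\varphi^W$ and $(\varphi')^W$ now agree on all worlds satisfying $t$; the step for $L$ uses $W\models t$. As $t$ is a premise of both sets, $\mathrm{Mod}(\Sigma^W)=\mathrm{Mod}((\Sigma')^W)$. So $W$ is a fixed point of both. ∎

The substitution $0\mapsto Lq$ of [3, Lemma 4.1] does not by itself respect the inconsistent expansion: $\{0\}$ has this expansion, whereas $\{t,Lq\}$ has no expansion at all. This is the reason for the hypothesis and the case distinction above. Our upper bounds do not use Lemma 4.2.

**Lemma 4.3.** Let $B\subseteq\mathsf V$ (resp. $\mathsf E$, $\mathsf L$). Regard propositions and maximal $L$-subformulae as atoms. Every $B$-formula can be rewritten in logarithmic space as an equivalent disjunction (resp. conjunction, sum modulo 2) of atoms and constants, its *normal form*. If $B\subseteq\mathsf N$, the sum contains at most one atom.

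*Proof.* Delete every argument on which its connective does not depend. Each remaining connective is a constant or the disjunction (resp. the conjunction, the sum up to a constant) of its remaining arguments. So it suffices to list the surviving atoms and constants. Whether an occurrence survives is decided by inspecting its ancestors, which are found by counting brackets. For $B\subseteq\mathsf N$, each connective keeps at most one argument. ∎

### 4.1 Expansion Existence

The following is the main theorem of [3], with the third item sharpened from "$\oplus\mathrm L$-hard and in P".

**Theorem 4.4.** For every finite set $B$ of Boolean functions, $\mathrm{EXP}(B)$ is

- $\Sigma_2^p$-complete if $[B\cup\{0,1\}]\in\{\mathsf{BF},\mathsf M\}$;
- NP-complete if $[B\cup\{0,1\}]=\mathsf V$;
- $\oplus\mathrm L$-complete, and so in P, if $[B\cup\{0,1\}]=\mathsf L$;
- decidable in logarithmic space if $[B\cup\{0,1\}]\in\{\mathsf E,\mathsf N,\mathsf I\}$.

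We begin with the intractable cases. Let $\psi_1,\dots,\psi_r$ be built from literals over $x_1,\dots,x_n,y_1,\dots,y_m$ using $\land$ and $\lor$. Obtain $\bar\psi_k$ from $\psi_k$ by replacing each negative literal $\neg v$ with a new proposition $\bar v$. Put
$$\Theta=\{x_i\lor L\bar x_i,\ \ \bar x_i\lor Lx_i\mid 1\le i\le n\}\cup\{y_j\lor\bar y_j\mid 1\le j\le m\}.$$

**Lemma 4.5.** All expansions of $\Theta\cup\{L\bar\psi_1,\dots,L\bar\psi_r\}$ are consistent. They are in bijection with the $a\in\{0,1\}^n$ such that $\forall y\,\bigwedge_k\psi_k(a,y)$ holds.

*Proof.* Besides the clauses $y_j\lor\bar y_j$, the set $\Theta^W$ asserts $x_i$ if $W$ does not believe $\bar x_i$, asserts $\bar x_i$ if $W$ does not believe $x_i$, and asserts nothing else. Hence a fixed point of $\Theta$ believes exactly one of $x_i,\bar x_i$ for each $i$. It is therefore one of the distinct non-empty sets
$$W_a=\mathrm{Mod}\bigl(\{x_i\mid a_i=1\}\cup\{\bar x_i\mid a_i=0\}\cup\{y_j\lor\bar y_j\mid 1\le j\le m\}\bigr).$$
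The same description of $\Theta^W$ shows that every $W_a$ is a fixed point.

On the propositions of $\Theta$, the minimal worlds of $W_a$ are those with $x=a$ and $\bar v=\neg v$ for all $v$. Since $\bar\psi_k$ is monotone, $W_a$ believes $\bar\psi_k$ iff $\forall y\,\psi_k(a,y)$ holds. Now apply Lemma 4.1. ∎

**Proposition 4.6.** If $\mathsf M\subseteq[B\cup\{0,1\}]$, then $\mathrm{EXP}(B)$ is $\Sigma_2^p$-complete. If $[B\cup\{0,1\}]=\mathsf V$, then it is NP-complete.

*Proof.* For hardness combine Lemmas 4.5 and 4.2 with (F1). In the first case take $r=1$ and let $\psi_1$ be a DNF, bracketed as a balanced tree. In the second case take $m=0$ and let $\psi_1,\dots,\psi_r$ be the clauses of a 3CNF formula, so that $\lor$ is the only connective used.

Membership in $\Sigma_2^p$ was shown above. For $B\subseteq\mathsf V$ the oracle is unnecessary. Indeed, by Lemma 4.3, $\varphi^b$ is a disjunction. If it contains the constant 1, then $\Sigma^b\models\varphi^b$. Otherwise, by monotonicity, $\Sigma^b\models\varphi^b$ iff $\Sigma^b$ is false in the world that sets exactly the propositions of this disjunction to 0. ∎

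We come to the tractable cases. Let $B\subseteq\mathsf L$ or $B\subseteq\mathsf E$, and let $p_1,\dots,p_k$ be the propositions among the atoms of the normal form of a $B$-formula $\varphi$, listed with repetitions. Define a subspace of worlds by
$$K_\varphi=\begin{cases}\{w\mid w(p_1)+\dots+w(p_k)=0\}&\text{in the linear case},\\ \{w\mid w(p_1)=\dots=w(p_k)=0\}&\text{in the conjunctive case.}\end{cases}$$
Passing from $\varphi$ to $\varphi^W$ only turns the other atoms into constants. Therefore:
$$\text{for every }W,\text{ the set }\mathrm{Mod}(\varphi^W)\text{ is empty or a coset of }K_\varphi.\tag{1}$$

Given $\Sigma$, let $K=\bigcap_{\sigma\in\Sigma}K_\sigma$. We define a propositional formula $\varphi^*$ by leaving propositions and connectives unchanged and putting
$$(L\psi)^*=\begin{cases}\psi^*&\text{if }K\subseteq K_\psi,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 4.7.** Let $\Sigma\cup\{\varphi\}$ be a set of $B$-formulae, where $B\subseteq\mathsf L$ or $B\subseteq\mathsf E$. Every non-empty fixed point of $\Sigma$ is a coset of $K$. A coset $w+K$ is a fixed point iff $w\models\Sigma^*$, and it believes $\varphi$ iff $w\models(L\varphi)^*$.

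*Proof.* By (1), $\mathrm{Mod}(\Sigma^W)$ is always empty or a coset of $K$. This gives the first claim. Now let $W=w+K$. Again by (1), for every $B$-formula $\psi$,
$$W\models\psi^W\iff K\subseteq K_\psi\ \text{ and }\ w\models\psi^W.$$
It follows by induction that $\chi^W$ and $\chi^*$ have the same value at $w$, for every $B$-formula $\chi$: the displayed equivalence is the step for $\chi=L\psi$, and the other steps are trivial. Taking $\chi=L\varphi$ gives the last claim. Finally, as $\mathrm{Mod}(\Sigma^W)$ is empty or a coset of $K$, it equals $W$ iff it contains $w$, that is, iff $w\models\Sigma^*$. ∎

Adding the possible fixed point $\emptyset$, we obtain:
$$\Sigma\text{ has a stable expansion}\iff\Sigma^*\text{ is satisfiable or }\Sigma^\emptyset\text{ is unsatisfiable.}\tag{2}$$

For example, let $\Sigma=\{p\leftrightarrow Lp,\ q\oplus r\oplus Lq\}$. Then $K$ is defined by $p=0$ and $q+r=0$. So $Lp$ becomes $p$ and $Lq$ becomes $0$, and $\Sigma^*$ is equivalent to $q\oplus r$. Its models form two cosets of $K$. These are the only expansions, since $\Sigma^\emptyset$ is satisfiable.

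Given the outcomes of the tests $K\subseteq K_\psi$, a single logspace scan prints $\Sigma^*$. At each $L$ it either skips that symbol, or prints 0 and skips the argument as well. It remains to see what these tests and the two tests in (2) cost.

**Proposition 4.8.** If $[B\cup\{0,1\}]=\mathsf L$, then $\mathrm{EXP}(B)$ is in P and is $\oplus\mathrm L$-complete.

*Proof.* We have $K\subseteq K_\psi$ iff the equations defining $K$, together with the negation of the equation defining $K_\psi$, are unsolvable. By Lemma 4.3, $\Sigma^*$ and $\Sigma^\emptyset$ are linear systems too. So (2) can be decided in polynomial time. More precisely, we ask one round of independent $\oplus\mathrm L$ questions, namely the tests $K\subseteq K_\psi$. We then ask one $\oplus\mathrm L$ question about $\Sigma$ and the answers, namely (2). By the closure property in (F2), $\mathrm{EXP}(B)\in\oplus\mathrm L$.

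For hardness, take a system $Ax=c$ over $\mathbb F_2$ and a new variable $x_0$. Let $\Gamma$ express the homogeneous system $Ax=x_0c$ by balanced $\{\oplus,1\}$-formulae. The only fixed point of $\Gamma$ is $\mathrm{Mod}(\Gamma)$, which contains the zero world. It believes $x_0\oplus1$ iff $Ax=c$ is unsolvable. By Lemma 4.1, $\Gamma\cup\{L(x_0\oplus1)\}$ has no inconsistent expansion, and it has an expansion iff $Ax=c$ is unsolvable. Lemma 4.2 and (F2) finish the proof. ∎

**Proposition 4.9.** If $B\subseteq\mathsf E$ or $B\subseteq\mathsf N$, then $\mathrm{EXP}(B)$ is decidable in logarithmic space.

*Proof.* Since $\mathsf N\subseteq\mathsf L$, criterion (2) applies in both cases. Each $K_\psi$ is now defined by equations of the form $w(p)=0$. So $K\subseteq K_\psi$ iff each of these equations is also among those of some premise. By Lemma 4.3, $\Sigma^*$ and $\Sigma^\emptyset$ are conjunctions of literals and constants. Such a conjunction is satisfiable iff it contains neither 0 nor two complementary literals. All these tests run in logarithmic space. ∎

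As $\mathsf I\subseteq\mathsf N$, Propositions 4.6, 4.8 and 4.9 prove Theorem 4.4.

**Corollary 4.10.** Theorem 4.4 also holds for the existence of a consistent stable expansion.

*Proof.* The hard instances have only consistent expansions. For the upper bounds, check in addition that $\Sigma^b\not\models0$, or omit the second alternative in (2). ∎

### 4.2 Brave and Cautious Reasoning

**Theorem 4.11.** Let $B$ be a finite set of Boolean functions.

- If $[B\cup\{0,1\}]\in\{\mathsf{BF},\mathsf M\}$, then $\mathrm{MEM_b}(B)$ is $\Sigma_2^p$-complete and $\mathrm{MEM_c}(B)$ is $\Pi_2^p$-complete.
- If $[B\cup\{0,1\}]=\mathsf V$, then they are NP-complete and coNP-complete, respectively.
- If $[B\cup\{0,1\}]=\mathsf L$, then both are $\oplus\mathrm L$-complete.
- In the remaining cases both are decidable in logarithmic space.

*Proof.* Let $\Sigma$ be one of the hard instances produced by Lemma 4.2. All its expansions contain every premise. As they are consistent, none contains a fresh proposition $p$. So $\Sigma$ has an expansion iff some expansion contains a chosen premise, and it has none iff every expansion contains $p$. This gives the lower bounds.

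By Lemma 4.1, the map $(\Sigma,\varphi)\mapsto\Sigma\cup\{L\varphi\}$ reduces $\mathrm{MEM_b}(B)$ to $\mathrm{EXP}(B)$.

For $\mathrm{MEM_c}(B)$, let $S$ be the set of $L$-subformulae of $\Sigma\cup\{L\varphi\}$. By Lemma 3.3, some expansion omits $\varphi$ iff some full valuation of $S$ has $b(L\varphi)=0$. As before, this condition is in $\Sigma_2^p$, and in NP for $B\subseteq\mathsf V$.

For $B\subseteq\mathsf L$ or $B\subseteq\mathsf E$, Lemma 4.7 shows that every expansion contains $\varphi$ iff $\Sigma^*\models(L\varphi)^*$; the inconsistent expansion contains $\varphi$ anyway. In the linear case this says that a linear system is unsolvable, and the argument of Proposition 4.8 applies. For $\mathsf E$ and $\mathsf N$ both sides are conjunctions of literals and constants. The implication then holds iff the left side is unsatisfiable or contains every conjunct of the right side other than 1. This is a logspace test. ∎

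## 5 Counting Complexity

Our constructions keep track of individual expansions, so they also settle the following problem.

> *Problem:* $\#\mathrm{EXP}(B)$
> *Input:* A finite set $\Sigma$ of $B$-formulae
> *Output:* How many stable expansions does $\Sigma$ have?

**Theorem 5.1.** For every finite set $B$ of Boolean functions, $\#\mathrm{EXP}(B)$ is

- $\#{\cdot}\mathrm{coNP}$-complete if $[B\cup\{0,1\}]\in\{\mathsf{BF},\mathsf M\}$;
- #P-complete if $[B\cup\{0,1\}]=\mathsf V$;
- computable in polynomial time otherwise.

*Proof.* By Lemmas 4.5 and 4.2, the reductions in Proposition 4.6 are parsimonious reductions from the two problems in (F3). For the matching upper bounds, count the full valuations. Fullness can be tested in $\mathrm P^{\mathrm{NP}}$, and in P if $B\subseteq\mathsf V$, so (F3) applies again.

In the remaining cases $B\subseteq\mathsf L$ or $B\subseteq\mathsf E$. By Lemma 4.7, $\mathrm{Mod}(\Sigma^*)$ is a union of cosets of $K$, one for each consistent expansion. If it is not empty, it is an affine subspace and consists of $2^{d-e}$ cosets, where $d$ and $e$ are the codimensions of $K$ and $\mathrm{Mod}(\Sigma^*)$. Both are ranks of explicit linear systems. Add 1 if $\Sigma^\emptyset$ is unsatisfiable. ∎

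## 6 Conclusion

We have reproved the classifications of [3] for expansion existence, brave and cautious reasoning, and counting, and have placed the decision problems for the linear case exactly at $\oplus\mathrm L$.

The proof also suggests why the border of tractability lies where it does. With linear or conjunctive connectives, beliefs choose among parallel cosets, and this choice is again a propositional problem of the same kind. In a disjunction $x\lor L\bar x$, by contrast, a belief switches a constraint on or off, and this is enough to encode 3SAT.

## References

1. O. Beyersdorff, A. Meier, M. Thomas, H. Vollmer. The complexity of propositional implication. *Inf. Process. Lett.* 109(18):1071–1077, 2009.
2. G. Buntrock, C. Damm, U. Hertrampf, C. Meinel. Structure and importance of logspace MOD-classes. *Math. Systems Theory* 25:223–237, 1992.
3. N. Creignou, A. Meier, M. Thomas, H. Vollmer. The complexity of reasoning for fragments of autoepistemic logic. arXiv:1006.0220, 2010.
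4. N. Creignou, A. Meier, H. Vollmer, M. Thomas. The complexity of reasoning for fragments of autoepistemic logic. *ACM Trans. Comput. Log.* 13(2), 2012.
5. A. Durand, M. Hermann, P. G. Kolaitis. Subtractive reductions and complete problems for counting complexity classes. *Theor. Comput. Sci.* 340(3):496–513, 2005.
6. G. Gottlob. Complexity results for nonmonotonic logics. *J. Log. Comput.* 2(3):397–425, 1992.
7. L. Hemaspaandra, H. Vollmer. The satanic notations: counting classes beyond #P and other definitional adventures. *SIGACT News* 26(1):2–13, 1995.
8. U. Hertrampf, S. Reith, H. Vollmer. A note on closure properties of logspace MOD classes. *Inf. Process. Lett.* 75(3):91–93, 2000.
9. H. Lewis. Satisfiability problems for propositional calculi. *Math. Systems Theory* 13:45–53, 1979.
10. R. C. Moore. Possible-world semantics for autoepistemic logic. Technical note, SRI International, 1984.
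11. R. C. Moore. Semantical considerations on nonmonotonic logic. *Artif. Intell.* 25:75–94, 1985.
12. I. Niemelä. Towards automatic autoepistemic reasoning. In *Proc. JELIA 1990*, LNCS 478, pp. 428–443. Springer, 1991.
13. E. Post. The two-valued iterative systems of mathematical logic. *Annals of Mathematics Studies* 5, 1941.
14. M. Thomas, H. Vollmer. Complexity of non-monotonic logics. arXiv:1009.1990, 2010.
15. L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8(3):410–421, 1979.
16. C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theor. Comput. Sci.* 3:23–33, 1976.
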